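# Differential Privacy for Sparse Classification at a Nearly Optimal Rate in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give polynomial-time $(\epsilon,\delta)$-differentially private algorithms that learn an $s$-sparse linear classifier in $p$ dimensions to error $\alpha$ from $\tilde O\big(s\log p\,\sqrt{\log(1/\delta)}/(\epsilon\alpha)\big)$ examples. For exact labels, the bound holds for every bounded feature distribution perturbed by Gaussian noise of fixed variance. For centered log-concave features with covariance bounded below, it also holds under Massart noise, and arbitrary labels give error $O(\mathrm{opt})+\alpha$. No upper bound on sparse eigenvalues is needed. A lower bound shows that the sample size is optimal up to logarithmic factors, already for standard Gaussian features and exact labels. The algorithms alternate a data-free thresholding step with a private loss minimization in an $L_1$ ball around the thresholded point. They also attain pure differential privacy, with $s^{3/2}$ in place of $s\sqrt{\log(1/\delta)}$.

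**Keywords:** Differential privacy; Classification; Sparse; Frank–Wolfe; Label noise

## 1. Introduction

Medical and behavioral records often have many more attributes than there are individuals in a study. Sparsity makes classification possible in this setting, because the required sample size can be logarithmic in the number of attributes. A useful private classifier should keep this advantage. We use the following notion of privacy [1].

**Definition 1.** A random algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private if
$$P(\mathcal A(D)\in S)\le e^{\epsilon}P(\mathcal A(D')\in S)+\delta$$
for all events $S$ and all data sets $D,D'$ that differ in one record. The case $\delta=0$ is called pure.

Privacy must hold on every data set. For accuracy, the $n$ records $(x_i,y_i)\in\mathbb R^p\times\{-1,1\}$ are independent copies of $(x,y)$. The target is $h(x)=\operatorname{sgn}\langle w^*,x\rangle$, where $w^*\ne0$ has at most $s$ nonzero coordinates. The error of $w$ is
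$$\operatorname{dis}(w)=P\big(\operatorname{sgn}\langle w,x\rangle\ne h(x)\big).$$

Wang and Zhang [2] split sparse classification into an unstable sparsifying step, which does not read the data, and a stable proximal step, which is perturbed. They simulated correlated Gaussian features with exact labels $y=h(x)$, and plotted the classification error against $n$ and $\epsilon$. They gave no accuracy theorem, and their perturbation has norm of order at least $p/(n\epsilon)$. Their experiments raise the question of how fast the error can decrease when $p$ is large.

The exponential mechanism over a net of sparse classifiers needs about $s\log p/(\epsilon\alpha)$ examples [3], but it enumerates all supports. Efficient methods have needed polynomially more.

- Cai, Wang and Zhang [4, 5] proved nearly optimal rates for sparse means and generalized linear models. Their regression results need curvature bounds from both sides and do not cover exact labels. Estimating the mean of $yx$ for standard Gaussian features takes about $s\log p\,(\alpha^{-2}+(\epsilon\alpha)^{-1})$ examples.
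- Private optimization over the $L_1$ ball [6, 7], private boosting [8] and private Winnow [9] can be applied through the $L_1$ margin. For Gaussian features this margin is about $\alpha/\sqrt s$, so even the non-private margin bound is of order $s\log p/\alpha^3$.
- Racca, Sanyal and Singhal [10] studied efficient private agnostic learning of dense halfspaces. Their sample size is polynomial in $p$ for fixed $\alpha$.

Without privacy, the dependence $s/\alpha$ is known up to logarithms for standard Gaussian features [11], and for isotropic log-concave and similarly regular features with noisy labels [12, 13, 14].

In this paper we keep the splitting idea of [2] and change the geometry of the data step. Throughout, $p\ge2$, $0<\epsilon\le1$, $0\le\delta\le1/2$, $0<\alpha\le1/4$, and $0<\beta\le1/2$ is the failure probability. Our algorithms use
$$n=\tilde O\!\left(\frac{k\,\min\{\sqrt{\log(1/\delta)},\sqrt k\}\,\log(p/\beta)}{\epsilon\alpha}\right)\tag{1}$$
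examples, where $\tilde O$ hides only powers of $\log(k/\alpha)$.

- Theorem 5 treats exact labels, with $k=s/\gamma^2$. Here $\gamma$ is a *local margin*, which can stay large while the ordinary margin tends to zero. Every distribution perturbed by $N(0,\sigma^2I)$ has $\gamma$ of order at least $\sigma/\sqrt{\log(1/\alpha)}$.
- Theorem 8 treats noisy labels and log-concave features, with $k=s/\kappa$, where $\kappa$ bounds the covariance from below.
- Theorem 9 gives a nearly matching lower bound.

To our knowledge, these are the first efficient private learners with nearly optimal sample size for this problem. We do not know of an earlier proof of Theorem 5 even without privacy.

Several ingredients come from earlier work. The private Frank–Wolfe step is due to Talwar, Thakurta and Zhang [6]. Shrinking $L_1$ balls are used for sparse optimization in [15], and localization with hard thresholding is used for halfspaces in [12]. The use of a sigmoid loss against label noise follows Diakonikolas, Kontonis, Tzamos and Zarifis [16, 17]. The lower bound adapts the tracing argument of [18, 5] to a model that has no score function.

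## 2. Differential Privacy Sparse Classification Framework

In this section we present the framework, prove its privacy, and bound the progress of one iteration. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the noise parameter $b$ of Assumption 3 and on nothing else.

### 2.1 Recentered Frank–Wolfe algorithm

Let $\mathrm{Th}_s(w)$ keep the $s$ coordinates of $w$ of largest magnitude. It is a best $s$-sparse approximation in both the $L_1$ and the $L_2$ norm. Hence, for every $s$-sparse $u$,
$$\|\mathrm{Th}_s(w)-u\|_1\le\sqrt{2s}\,\|\mathrm{Th}_s(w)-u\|_2\le3\sqrt s\,\|w-u\|_2.\tag{2}$$

The framework runs $J=\lceil\log_2(1/\alpha)\rceil$ stages, each with three steps.

*Step 1.* Rescale the current classifier, roughly doubling its length.

*Step 2.* Threshold it to obtain an $s$-sparse center $z$.

*Step 3.* On a fresh batch, privately reduce a loss $O(y\langle w,x\rangle)$ by moving toward vertices of the ball $\|w-z\|_1\le R$.

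The radius $R$ stays near $\sqrt k$ while the classifier grows. A single ball centered at zero would need radius about $\sqrt k/\alpha$.

Write
$$\ell(u)=\log(1+e^{-u}),\qquad \psi(u)=\frac1{1+e^u},\qquad K(u)=\psi(u)\psi(-u).$$
Then $\ell'=-\psi$ and $\psi'=-K$. Moreover $K$ is even, $K\le\psi\le\ell$, $K(u)\le e^{-|u|}$, and $K(u+v)\le e^{|v|}K(u)$.

**Assumption 1.** $Ee^{|x_j|/2}\le4$ for every coordinate $j$.

**Assumption 2.** The loss satisfies $|O'|\le1$ and $|O''|\le2K$.

**Assumption 3.** The function $\mu(x)=E[y\,h(x)\mid x]$ satisfies $E(b-\mu(x))_+\le\nu$, for a known $b\in(0,1]$ and some $\nu\ge0$.

**Remark 1.** Exact labels have $b=1$ and $\nu=0$. Massart noise, in which each label is flipped with an $x$-dependent probability at most $\eta<1/2$, has $b=1-2\eta$ and $\nu=0$. Arbitrary labels have $b=1$ and $\nu=2P(y\ne h(x))$.

Put $Q=\min\{T,\,2\sqrt{T\log(1/\delta)}\}$, so that $\sqrt T\le Q\le T$. Step 3 is tabulated as Algorithm 1.

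> **Algorithm 1: Private Frank–Wolfe step**
>
> Input: a batch of $m$ records, a loss $O$, a center $z$, a starting point $w_0$, and parameters $R,B,\tau,T$.
>
> Let $\bar x_i$ be $x_i$ with each coordinate clipped to $[-B,B]$. For $t=0,\dots,T-1$:
>
> 1. Compute $g_t=\frac1m\sum_iO'(y_i\langle w_t,x_i\rangle)\,y_i\bar x_i$.
> 2. Draw $v_t\in\{\pm e_1,\dots,\pm e_p\}$ with probability proportional to $\exp\big(-\epsilon m\langle g_t,v_t\rangle/(4BQ)\big)$.
> 3. Set $w_{t+1}=(1-\tau)w_t+\tau(z+Rv_t)$.
>
> Output: $w_T$.

After the last stage, a *selection step* takes one more batch. It returns one of the $J$ stage outputs, with probability proportional to $\exp(-\epsilon N/2)$, where $N$ is the number of mistakes of that output on the batch.

### 2.2 Privacy and accuracy of the framework

We use two standard results.

First, suppose that $N$ scores each change by at most $\Delta$ when a record is replaced. Sampling with weights $\exp(-\epsilon_0\cdot\text{score}/(2\Delta))$ is $(\epsilon_0,0)$-private. With probability at least $1-\beta$, the chosen score is within $2\Delta\log(N/\beta)/\epsilon_0$ of the minimum [19].

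Second, an adaptive composition of $T$ such steps is $(T\epsilon_0,0)$-private. It is also $\big(T\epsilon_0^2/2+\epsilon_0\sqrt{2T\log(1/\delta)},\,\delta\big)$-private [20].

**Theorem 1.** If $|O'|\le1$, then Algorithm 1 is $(\epsilon,\delta)$-differentially private. So is any procedure that splits the records into fixed disjoint batches and passes each batch to a single $(\epsilon,\delta)$-private step.

**Proof.** Given $w_t$, replacing a record changes $\langle g_t,v\rangle$ by at most $2B/m$. Thus each draw is $(\epsilon/Q,0)$-private. If $Q=T$, use the first composition bound. Otherwise the second gives privacy parameter $\epsilon^2/(8\log(1/\delta))+\epsilon/\sqrt2\le\epsilon$.

For the last claim, the changed record lies in one batch. Earlier steps have the same law on both data sets. Later steps are post-processing, since all other records are fixed. ∎

For a batch, put
$$F(w)=\frac1m\sum_iO(y_i\langle w,x_i\rangle),\qquad \hat K(w)=\frac1m\sum_iK(\langle w,x_i\rangle),\qquad \xi=\max_j\frac1m\sum_i(|x_{ij}|-B)_+.$$

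**Lemma 2.** Suppose that Assumptions 1 and 2 hold. Let $0<a<1$, $R\ge1$, $\|w^\circ-z\|_1\le R$, and $R'\ge R+\max\{R,\|w_0-z\|_1\}$. Suppose that
$$B\ge2\log\frac{32R'}a,\qquad \tau R'B\le1,\qquad m\ge\frac{16R'BQ\log(2pT/\beta)}{\epsilon a}.$$
Then with probability at least $1-2\beta$ we have $\xi\le1$ and, for all $t<T$,
$$F(w_{t+1})\le F(w_t)-\tau\langle\nabla F(w_t),w_t-w^\circ\rangle+3(\tau R'B)^2\hat K(w_t)+\tau a.\tag{3}$$

**Proof.** Assumption 1 gives $Ee^{(|x_j|-B)_+/2}\le1+4e^{-B/2}$. By the exponential Markov inequality and a union bound, with probability at least $1-\beta$,
$$\xi\le8e^{-B/2}+2\log(p/\beta)/m.$$
With probability at least $1-\beta$, every draw satisfies
$$\langle g_t,v_t\rangle\le-\|g_t\|_\infty+\zeta,\qquad \zeta=\frac{4BQ\log(2pT/\beta)}{\epsilon m}.$$
On these events $R'(2\xi+\zeta)\le a$, and in particular $\xi\le1$.

The update rule gives
$$\|w_t-z\|_1\le(1-\tau)^t\|w_0-z\|_1+\big(1-(1-\tau)^t\big)R.\tag{4}$$
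Hence $\|w_t-w^\circ\|_1\le R'$, and $d=w_{t+1}-w_t$ satisfies $\|d\|_1\le\tau R'$.

Split $\langle d,x_i\rangle$ into $\langle d,\bar x_i\rangle$ and $\langle d,x_i-\bar x_i\rangle$. The first part has magnitude at most $\tau R'B\le1$, and we apply Taylor's formula to it. For the second part we use $|O'|\le1$. This gives
$$F(w_{t+1})\le F(w_t)+\langle g_t,d\rangle+e(\tau R'B)^2\hat K(w_t)+\tau R'\xi.$$
Finally $\|g_t-\nabla F(w_t)\|_\infty\le\xi$, so
$$\langle g_t,d\rangle\le\tau\langle g_t,w^\circ-w_t\rangle+\tau R\zeta\le\tau\langle\nabla F(w_t),w^\circ-w_t\rangle+\tau R'(\xi+\zeta).$$
Combining the two displays proves (3). ∎

**Remark 2.** The factor $\hat K$ in (3) is a soft count of the examples near the current decision boundary, and it decreases together with the error. The step size therefore need not shrink in proportion to $\alpha$, and $\tilde O(k)$ private draws suffice at every stage.

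Both applications have $R'B\le\sqrt T$ and $J\le T$. They use batches of size
$$m(a)=\left\lceil\frac{C\sqrt T\,Q\log(pT/\beta)}{\epsilon a}\right\rceil\tag{5}$$
with $C$ large. This allows Lemma 2 to be applied with $\beta/(20J)$ in place of $\beta$.

Given the earlier batches, all iterates of a stage lie in a fixed set $W$ with $|W|\le(2p)^{T+1}$. Since $a\,m(a)\ge CT\log(pT/\beta)$, bounds that fail with probability $O(e^{-cma})$ for each $w$ hold on all of $W$, except with probability $\beta/(10J)$.

**Lemma 3.** Under Assumption 3, apply the selection step with $m(\alpha)$ fresh records to $w^{(1)},\dots,w^{(J)}$. With probability at least $1-\beta/2$, its output $\hat w$ satisfies
$$\operatorname{dis}(\hat w)\le\big(3\min_j\operatorname{dis}(w^{(j)})+2\nu+6\alpha\big)/b.$$

**Proof.** For a candidate $w$, let
$$X=1\{\operatorname{sgn}\langle w,x\rangle\ne y\}-1\{h(x)\ne y\}=y\,h(x)\,1\{\operatorname{sgn}\langle w,x\rangle\ne h(x)\}.$$
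Then $b\operatorname{dis}(w)-\nu\le EX\le\operatorname{dis}(w)$ and $EX^2=\operatorname{dis}(w)$. By Bernstein's inequality, the batch mean of $X$ is within $\frac b2\operatorname{dis}(w)+\alpha$ of $EX$ for every candidate. The selected candidate minimizes this mean up to $\alpha$. Both events hold with the stated probability, and then
$$\tfrac b2\operatorname{dis}(\hat w)-\nu-\alpha\le\tfrac32\operatorname{dis}(w^{(j)})+2\alpha\quad\text{for all }j.\qquad∎$$

## 3. Applications

We apply the framework with two losses. The logistic loss handles exact labels under a weak condition on the features. A nonconvex loss handles noisy labels for log-concave features.

### 3.1 Logistic loss under a local margin

In this subsection $y=h(x)$ and $\|w^*\|_2=1$. Let $M(t)=P(|\langle w^*,x\rangle|\le t)$.

**Definition 2.** The problem has *local margin* $\gamma\in(0,1]$ at level $\alpha$ if

1. $M(\alpha\gamma)\le\alpha$, and
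2. whenever $M(t)>\alpha$, every unit vector $w$ with $\operatorname{dis}(w)\le40M(t)$ satisfies $\|w-w^*\|_2\le t/\gamma$.

In words, if many examples lie near the boundary, then accurate classifiers must be near $w^*$. An ordinary margin, $M(2\gamma)\le\alpha$, implies both conditions, because unit vectors are at distance at most 2. The next lemma shows that the local margin is a much weaker requirement.

**Lemma 4.** Let $x=x'+\sigma g$, where $0<\sigma\le1$, $x'$ has an arbitrary law, and $g\sim N(0,I)$ is independent of $x'$. Then every $w^*$ has local margin $c\sigma/\sqrt{\log(1/\alpha)}$ at level $\alpha$.

**Proof.** Put $L=1+\sqrt{2\log(2/\alpha)}$ and $\gamma=c_0\sigma/L$, where $c_0\le1/2$ is a small constant. Condition 1 holds because $M(t)\le t/\sigma$. Condition 2 is trivial for $t\ge2\gamma$. So suppose that $M(t)>\alpha$ and $t/\sigma<2c_0/L$.

Write $w=w^*\cos\theta+v\sin\theta$, where $v$ is a unit vector orthogonal to $w^*$. Given $x'$, the variables $U=\langle w^*,x\rangle/\sigma$ and $V=\langle v,x\rangle/\sigma$ are independent Gaussians of variance one. Let $u_0$ be the conditional mean of $U$, let $\varphi$ be the standard normal density, and put
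$$I=E\big[\varphi(u_0)1\{|u_0|\le L\}\big].$$

If $|u_0|\le L$, the conditional density of $U$ on $[-1/L,1/L]$ lies between $e^{-3/2}\varphi(u_0)$ and $e\varphi(u_0)$. The case $|u_0|>L$ contributes at most $\alpha/2\le M(t)/2$ to $M(t)$. Therefore
$$0<M(t)\le4eIt/\sigma.$$

Let $r=\min\{2\theta/\pi,1/L\}$. Suppose that $|V|\ge1$, that $0<|U|<r$, and that $U$ and $V$ have opposite signs. Then $U\cos\theta+V\sin\theta$ has the sign of $V$. For $\theta\le\pi/2$ this follows from $r\le\sin\theta$, and for $\theta>\pi/2$ it follows from $\cos\theta<0$. Since $P(|V|\ge1\mid x')\ge0.3$, we get
$$\operatorname{dis}(w)\ge0.3\,e^{-3/2}rI.$$

Hence $\operatorname{dis}(w)\le40M(t)$ implies $r\le Ct/\sigma$. For small $c_0$ this is below $1/L$, so $r=2\theta/\pi$. Thus $\|w-w^*\|_2\le\theta\le\pi Ct/(2\sigma)\le t/\gamma$. ∎

Put $\lambda=\log(1/\alpha)$ and
$$R=\frac{6\sqrt s\,\lambda}\gamma,\qquad B=2\log\frac{64R}\alpha,\qquad \tau=\frac1{24R^2B^2},\qquad T=\Big\lceil\frac2\tau\log\frac{2RB}\alpha\Big\rceil.$$

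> **Algorithm 2: Private sparse classification with the logistic loss**
>
> Set $w^{(0)}=0$ and $t_j=2^{-j}\gamma$. For $j=1,\dots,J$:
>
> 1. Set $z=(\lambda/t_j)\,\mathrm{Th}_s(w^{(j-1)})$.
> 2. Run Algorithm 1 with $O=\ell$ and $w_0=z$ on $m(\alpha)$ fresh records.
> 3. Set $w^{(j)}=w_T/\|w_T\|_2$, or $w^{(j)}=e_1$ if $w_T=0$.
>
> Output: the result of the selection step on $m(\alpha)$ fresh records.

**Theorem 5.** Let $k=s/\gamma^2$. Algorithm 2 is $(\epsilon,\delta)$-differentially private, has sample size (1), uses $\tilde O(npk)$ arithmetic operations, and returns a vector $\hat w$ with $\tilde O(k)$ nonzero coordinates. Suppose that Assumption 1 holds, that $y=h(x)$, and that the problem has local margin $\gamma$ at level $\alpha$. Then $\operatorname{dis}(\hat w)\le126\alpha$ with probability at least $1-\beta$.

**Proof.** Privacy follows from Theorem 1. The resource bounds follow from $T=\tilde O(k)$, from $n=(J+1)m(\alpha)$, and from the fact that each iteration adds at most one nonzero coordinate.

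Suppose that stage $j$ begins with
$$\|w^{(j-1)}-w^*\|_2\le t_{j-1}/\gamma,\tag{6}$$
which is true for $j=1$. Put $w^\circ=(\lambda/t_j)w^*$. By (2), $\|z-w^\circ\|_1\le R$.

Apply Lemma 2 with $R'=2R$ and $a=\alpha$. The function $F$ is convex, $\hat K\le F$, and $3(\tau R'B)^2=\tau/2$. Hence
$$F(w_{t+1})\le(1-\tau/2)F(w_t)+\tau\big(F(w^\circ)+\alpha\big).$$
Also $F(w_0)\le F(w^\circ)+R(B+\xi)\le F(w^\circ)+2RB$. The choice of $T$ now gives
$$F(w_T)\le2F(w^\circ)+3\alpha.$$

The loss of $w^\circ$ on an example lies in $[0,1]$ and has mean at most $M(t_j)+\alpha$. By the multiplicative Chernoff bound, $F(w^\circ)\le2M(t_j)+3\alpha$. So the fraction of the batch with $y_i\langle w_T,x_i\rangle\le0$ is at most
$$F(w_T)/\log2\le6M(t_j)+13\alpha.$$
By the same bound applied on all of $W$, the corresponding population probability is at most twice this fraction plus $\alpha$. Therefore
$$\operatorname{dis}(w^{(j)})\le P(y\langle w_T,x\rangle\le0)\le12M(t_j)+27\alpha\le40\max\{M(t_j),\alpha\}.$$
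The stage fails with probability at most $\beta/(2J)$.

If $M(t_j)>\alpha$, then condition 2 of Definition 2 gives (6) for the next stage. By condition 1, $M(t_J)\le\alpha$. At the first $j$ with $M(t_j)\le\alpha$ we therefore have $\operatorname{dis}(w^{(j)})\le40\alpha$. Lemma 3 with $b=1$ and $\nu=0$ completes the proof. ∎

**Remark 3.** Assumption 1 holds in Lemma 4 whenever $x'\in[-1,1]^p$. So (1) holds with $k=s/\sigma^2$ for every such distribution. The features may be clustered or strongly dependent, and the classes may be very unbalanced.

### 3.2 Nonconvex loss under label noise

**Assumption 4.** The vector $x$ is log-concave with mean zero. Its covariance $\Sigma$, which is unknown, satisfies $\Sigma_{jj}\le1$ and $\Sigma\succeq\kappa I$.

Write $\|w\|_\Sigma^2=w^T\Sigma w$, so that $\sqrt\kappa\|w\|_2\le\|w\|_\Sigma\le\|w\|_1$. In this subsection we normalize $\|w^*\|_\Sigma=1$. At error level $a\le1/2$ we use the loss
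$$O_a=\psi+a^2\chi,\qquad \chi(u)=\ell(u)+\ell(-u).$$
It satisfies Assumption 2, since $|\psi''|\le K\le1/4$, $|\chi'|\le1$ and $\chi''=2K$. The sigmoid $\psi$ limits the effect of wrong labels. The convex term keeps $\|w\|_\Sigma$ of order at most $1/a$, which the $L_1$ ball alone would not ensure for correlated features.

The constant $a_1$ and the parameters $R,B,\tau,T$ of the next algorithm are given in (10) below.

> **Algorithm 3: Private sparse classification with noisy labels**
>
> Set $w^{(0)}=0$ and $a_j=2^{1-j}a_1$. For $j=1,\dots,J$, with $w=w^{(j-1)}$ and $m=m(a_j)$:
>
> 1. On $m$ fresh records compute $\hat A=\frac1m\sum_i\min\{|\langle w,x_i\rangle|,\|w\|_1\}+\mathrm{Lap}\big(\|w\|_1/(m\epsilon)\big)$.
> 2. Set $w_0=w/(a_j\hat A)$, or $w_0=0$ if $\hat A\le0$. Set $z=\mathrm{Th}_s(w_0)$.
> 3. Run Algorithm 1 with $O=O_{a_j}$ on $m$ further records, and call its output $w^{(j)}$.
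>
> Output: the result of the selection step on $m(\alpha)$ fresh records.

We use the following facts from Lovász and Vempala [21, Section 5].

- Linear images of log-concave vectors are log-concave.
- A centered log-concave variable $U$ of variance one has density at most 1, and $P(|U|>t)\le e^{1-t}$. In particular, Assumption 4 implies Assumption 1.
- An isotropic log-concave density $f$ on $\mathbb R^2$ is at most $C$ everywhere, and at least $c$ on the disc of radius $1/9$ about the origin.

If $f(q)\ge f(0)/2$ at a point $q$, then $f\ge c/2$ on the convex hull of $q$ and this disc, which forces $\|q\|_2\le C$. Concavity of $\log f$ along rays then gives
$$f(u,v)\le Ce^{-c(|u|+|v|)}.\tag{7}$$

For a vector $w$, let $\theta\in[0,\pi]$ be its angle with $w^*$ in the $\Sigma$ inner product, with $\theta=\pi/2$ if $w=0$. Put
$$A=\|w\|_\Sigma,\qquad \bar A=1+A,\qquad S=\sin\theta+1/\bar A,\qquad G(w)=E\psi(h(x)\langle w,x\rangle).$$
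Below, $K$ inside an expectation means $K(\langle w,x\rangle)$, and $\asymp$ means equality up to constant factors.

**Lemma 6.** Under Assumption 4, the following hold.

(a) $G(w)\asymp\theta+1/\bar A$ and $E\chi(\langle w,x\rangle)\asymp\bar A$. If $w\neq0$, then $\operatorname{dis}(w)\asymp\theta$.

(b) $E\big[K|\langle w^*,x\rangle|\big]\ge cS/\bar A$.

(c) For integers $q\ge0$, we have $E\big[K|\langle w^*,x\rangle|^q\big]\le q!\,C^{q+1}S^q/\bar A$ and $E\big[K|\langle w,x\rangle|^q\big]\le q!\,C^{q+1}/\bar A$.

**Proof.** Write $\langle w,x\rangle=AU$ and $\langle w^*,x\rangle=U\cos\theta+V\sin\theta$, where $(U,V)$ is isotropic and log-concave with density $f$.

(a) The event $\mathcal E=\{\operatorname{sgn}U\ne h(x)\}$ consists of two wedges of angle $\theta$. The density bounds give $P(\mathcal E)\asymp\theta$. They also give $E\psi(A|U|)\asymp1/\bar A$. The claim about $G$ follows from
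$$\max\{\tfrac12 1_{\mathcal E},\psi(A|U|)\}\le\psi(h(x)AU)\le1_{\mathcal E}+\psi(A|U|).$$
The claim about $\chi$ follows from $\chi(u)\asymp1+|u|$ and $E|U|\asymp1$.

(b) On the box $|U|\le1/(20\bar A)$, $|V|\le1/20$, both $K$ and $f$ are at least $c$. Integrate over a quarter of the box on which $U\cos\theta\ge0$ and $V\ge0$. The result is at least $c(|\cos\theta|/\bar A+\sin\theta)/\bar A$, and the expression in parentheses is at least $S/2$.

(c) By (7), $K(Au)f(u,v)\le Ce^{-c(\bar A|u|+|v|)}$. Integrate the bounds $|\langle w^*,x\rangle|\le S(\bar A|U|+|V|)$ and $|\langle w,x\rangle|\le\bar A|U|$ against this function. ∎

Fix a level $a\le1/2$ and a comparison vector $w^\circ=A^\circ w^*$ with $1/(2a)\le A^\circ\le16/a$. Define
$$\Phi(w)=EO_a(y\langle w,x\rangle)-P(y\ne h(x)),\qquad \Gamma(w)=\langle\nabla\Phi(w),w-w^\circ\rangle,$$
$$H(w)=\theta+1/\bar A+a^2\bar A.$$
Note that $H\ge2a$. The next lemma says that moving toward $w^\circ$ reduces $\Phi$, unless $w$ is already accurate or is clearly worse than the zero vector.

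**Lemma 7.** Under Assumptions 3 and 4, there is a constant $C_1\ge1$ such that the following hold whenever $\nu\le a/C_1$.

(a) $H(w)/C_1\le\Phi(w)\le C_1H(w)$ for all $w$, and $\Phi(0)\ge b/4$.

(b) If $\nu\bar A\le1/C_1$, then $\Gamma(w)\ge-C_1a$. If in addition $\Gamma(w)\le4a$, then
$$\Phi(w)\le C_1a\qquad\text{or}\qquad\Phi(w)\ge\Phi(0)+b/4-C_1a.$$

**Proof.** Since $\psi(-u)=1-\psi(u)$,
$$\Phi(w)=E\big[y\,h(x)\,\psi(h(x)\langle w,x\rangle)\big]+a^2E\chi(\langle w,x\rangle).\tag{8}$$
The first term lies between $bG(w)-\nu$ and $G(w)$. Lemma 6(a) and $H\ge2a$ then give $\Phi\asymp H$, once $\nu/a$ is small enough. Also $\Phi(0)=\frac12E\mu+2a^2\log2$ and $E\mu\ge b-\nu\ge b/2$. This proves (a).

By the convexity of $\chi$,
$$\Gamma(w)\ge A^\circ E\big[\mu K|\langle w^*,x\rangle|\big]-E\big[K|\langle w,x\rangle|\big]+a^2E\big[\chi(\langle w,x\rangle)-\chi(\langle w^\circ,x\rangle)\big].$$
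We have $\mu\ge b-(b-\mu)_+$ and $E(b-\mu)_+^2\le2\nu$. Lemma 6 and the Cauchy–Schwarz inequality give
$$E\big[\mu K|\langle w^*,x\rangle|\big]\ge cbS/\bar A-CS\sqrt{\nu/\bar A}\ge cbS/(2\bar A),$$
once $\nu\bar A$ is small enough. Put $\omega=a\bar A$. Applying Lemma 6 to the other terms yields
$$\Gamma(w)\ge\frac{c\sin\theta}\omega+a\Big(\frac c{\omega^2}-\frac C\omega+c\omega-C\Big).\tag{9}$$

The expression in parentheses is bounded below, and it tends to infinity as $\omega\to0$ or $\omega\to\infty$. Hence $\Gamma(w)\ge-Ca$. Moreover $\Gamma(w)\le4a$ forces $\omega\asymp1$ and $\sin\theta\le Ca$.

In that case, if $\theta\le\pi/2$, then $H(w)\le Ca$ and so $\Phi(w)\le Ca$. If $\theta>\pi/2$, then $G(-w)\le Ca$, and (8) gives
$$\Phi(w)\ge E\mu-G(-w)\ge\Phi(0)+b/4-Ca.$$
Taking $C_1$ large proves (b). ∎

We now fix the parameters. With $k=s/\kappa$, let
$$\begin{gathered}\Lambda_1=C_1(C_1+3),\qquad a_1=\frac b{100C_1\Lambda_1},\qquad \Lambda=\frac{36C_1^2}{a_1},\qquad R=\frac{3\sqrt k}{a_1},\\ R'=129\Lambda_1R,\qquad B=2\log\frac{32R'}{a_J},\qquad \tau=\frac{c_2}{(R'B)^2},\qquad T=\Big\lceil\frac\Lambda\tau\Big\rceil,\end{gathered}\tag{10}$$
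where $c_2$ is a sufficiently small constant. Thus $T=O(k\log^2(k/\alpha))$.

**Theorem 8.** Let $k=s/\kappa$. Algorithm 3 is $(\epsilon,\delta)$-differentially private, has sample size (1), uses $\tilde O(npk)$ arithmetic operations, and returns a vector $\hat w$ with $\tilde O(k)$ nonzero coordinates. Under Assumptions 3 and 4, with probability at least $1-\beta$,
$$\operatorname{dis}(\hat w)\le C(\nu+\alpha).$$
The algorithm does not need to know $\nu$.

**Proof.** The computation of $\hat A$ is an $(\epsilon,0)$-private Laplace mechanism [1], so Theorem 1 applies. The resource bounds follow from (5), (10), $\sum_j1/a_j\le C/\alpha$, and the fact that $w^{(j)}$ has at most $jT$ nonzero coordinates.

Consider the stages whose level $a=a_j$ satisfies $a\ge C_1\Lambda\nu$. We show by induction that each such stage ends with
$$H(w_T)\le\Lambda_1a,\qquad \|w_T-\mathrm{Th}_s(w_T)\|_1\le2R,\tag{11}$$
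except with conditional probability $\beta/(2J)$.

*The starting point.* We first find $A^\circ\in[1/(2a),16/a]$ such that
$$\|w_0-w^\circ\|_\Sigma\le\frac1{a_1},\qquad \|w_0-z\|_1\le128\Lambda_1R,\qquad H(w_0)\le\frac{3a}{a_1},\qquad \Phi(w_0)\le\Phi(0).\tag{12}$$
For $j=1$ we have $w_0=z=0$, and $A^\circ=1/a_1$ works.

For $j>1$, the previous output $w$ satisfies (11) at level $2a$. Hence $\theta\le2\Lambda_1a$ and $A\ge1/(4\Lambda_1a)$. Each summand in $\hat A$ is at most $|\langle w,x\rangle|$, and its mean lies in $[A/8,A]$. Also
$$\|w\|_1\le\sqrt{jT/\kappa}\,A\le TA/a.$$
By Bernstein's inequality, the Laplace tail and (5), the sampling error and the noise in $\hat A$ are each at most $A/32$, except with probability $\beta/(10J)$. Thus $A/16\le\hat A\le2A$.

Take $A^\circ=\|w_0\|_\Sigma$, which lies in the required interval. Then:

- $\|w_0-w^\circ\|_\Sigma\le A^\circ\theta\le32\Lambda_1\le1/a_1$.
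- The scaling factor $1/(a\hat A)$ is at most $64\Lambda_1$, so $\|w_0-z\|_1\le128\Lambda_1R$.
- $H(w_0)\le21\Lambda_1a\le3a/a_1$.
- $\Phi(w_0)\le21C_1\Lambda_1a\le b/4\le\Phi(0)$.

This proves (12). By (2) and (12), $\|z-w^\circ\|_1\le R$, so Lemma 2 applies.

*Concentration.* Let $\hat\Phi$ and $\hat\Gamma$ be the batch versions of $\Phi$ and $\Gamma$. Note that $\hat\Phi-F$ does not depend on $w$.

If $H(w)\le\Lambda a$, then each of $G(w)$, $S$, $1/\bar A$ and $a^2\bar A$ is at most $Ca$. The summands of $\hat\Phi(w)$, $\hat\Gamma(w)$ and $\hat K(w)$ are bounded in magnitude by
$$\psi(h(x)\langle w,x\rangle)+a^2\chi(\langle w,x\rangle),\qquad (K+a^2)\big(|\langle w,x\rangle|+A^\circ|\langle w^*,x\rangle|\big),\qquad K,$$
respectively. By Lemma 6(c) and the exponential tails of linear functions of $x$, each has $q$-th moment at most $q!\,C^qa$ for $q\ge2$. By Bernstein's inequality, each batch mean deviates from its expectation by more than $a$ with probability at most $2e^{-cma}$. We may therefore assume that
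$$|\hat\Phi(w)-\Phi(w)|\le a,\qquad |\hat\Gamma(w)-\Gamma(w)|\le a,\qquad \hat K(w)\le Ca\tag{13}$$
for all $w\in W$ with $H(w)\le\Lambda a$. For small $c_2$, inequalities (3) and (13) give, whenever $H(w_t)\le\Lambda a$,
$$\hat\Phi(w_{t+1})\le\hat\Phi(w_t)-\tau\big(\Gamma(w_t)-3a\big).\tag{14}$$

*Descent.* One iteration moves $w_t$ by at most $\tau R'\le1/2$ in the $\Sigma$ norm. This changes $\bar A$ by a factor of at most 2. It changes $\theta$ by at most $2\pi/\bar A$, which is trivial if $A<1$ and follows from the bound $\arcsin(1/(2A))$ otherwise. Hence $H(w_{t+1})\le9H(w_t)$.

We claim that for all $t\le T$,
$$H(w_t)\le\Lambda a,\qquad \hat\Phi(w_t)\le\max\{\Phi(w_0)+a-t\tau a,\ (C_1+2)a\}.\tag{15}$$
This holds for $t=0$ by (12) and (13). Suppose that it holds for $t$. Then
$$\Phi(w_t)\le\Phi(w_0)+(C_1+3)a.\tag{16}$$
By Lemma 7(a) and (12), $H(w_t)\le4C_1^2a/a_1=\Lambda a/9$. Therefore $H(w_{t+1})\le\Lambda a$.

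If $\Gamma(w_t)>4a$, then (14) shows that $\hat\Phi$ decreases by at least $\tau a$, as required.

Otherwise we apply Lemma 7(b), which is allowed because $\nu\bar A\le\nu\Lambda/a\le1/C_1$. Its second alternative is ruled out by (16), by $\Phi(w_0)\le\Phi(0)$, and by $(2C_1+3)a<b/4$. So $\Phi(w_t)\le C_1a$ and $\Gamma(w_t)\ge-C_1a$. Then (14) gives
$$\hat\Phi(w_{t+1})\le(C_1+1)a+\tau(C_1+3)a\le(C_1+2)a.$$
This proves (15).

Since $T\tau a\ge\Lambda a\ge\Phi(w_0)+a$, we obtain $\Phi(w_T)\le(C_1+3)a$, and hence $H(w_T)\le\Lambda_1a$. By (4), $\|w_T-z\|_1\le R+e^{-\Lambda}R'\le2R$. As $z$ is $s$-sparse, (11) follows.

*Conclusion.* If no stage satisfies $a_j\ge C_1\Lambda\nu$, then $\nu\ge c$ and the theorem is trivial. Otherwise the last such stage has $a_j\le C(\nu+\alpha)$. By (11) and Lemma 6(a), its output satisfies $\operatorname{dis}(w^{(j)})\le C(\nu+\alpha)$. Lemma 3 completes the proof. ∎

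**Remark 4.** For arbitrary labels, apply Theorem 8 with $b=1$ and with $w^*$ the best $s$-sparse classifier, whose error is $\mathrm{opt}$. Then $\hat w$ has classification error $O(\mathrm{opt}+\alpha)$. The largest eigenvalue of $\Sigma$ may be of order $p$. The design $\Sigma_{ij}=0.5^{|i-j|}$ simulated in [2] satisfies Assumption 4 with $\kappa=1/3$.

## 4. Privacy–Accuracy Tradeoff

We now bound the error of every private learner, whatever its running time.

**Theorem 9.** Let $s\ge2$, $p\ge64s$, $x\sim N(0,I_p)$ and $y=h(x)$. Every $(\epsilon,\delta)$-differentially private algorithm with $\delta\le1/(256n^2)$ that returns a unit vector $\hat w$ satisfies
$$\sup_{w^*\ s\text{-sparse}}E\operatorname{dis}(\hat w)\ge c\min\Big\{1,\ \frac{s\log(p/s)}n+\frac s{n\epsilon}\Big\}.$$
If $\delta=0$, the supremum is also at least $c\min\{1,\ s\log(p/s)/(n\epsilon)\}$.

**Proof.** Here $\operatorname{dis}(\hat w)=\theta/\pi$, where $\theta$ is the angle between $\hat w$ and $w^*$.

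*The term $s/(n\epsilon)$.* Draw $w^*$ uniformly from the unit sphere $\mathbb S$ of the first $s$ coordinates. Let $Z_i$ and $v$ be the projections of $y_ix_i$ and $\hat w$ onto these coordinates. The labels and the remaining coordinates are independent of $(w^*,Z_1,\dots,Z_n)$. So $v$ is a private randomized function of $Z_1,\dots,Z_n$. Given $w^*$, each $Z_i$ has density $2\varphi_s(z)1\{\langle w^*,z\rangle\ge0\}$, where $\varphi_s$ is the standard Gaussian density on $\mathbb R^s$.

Fix $Z_1,\dots,Z_n$ and $v$. Let $\mathcal C=\{w\in\mathbb S:\langle w,Z_i\rangle\ge0\text{ for all }i\}$, and let $\mathcal C_i=\mathcal C\cap Z_i^\perp$. The spherical Laplacian of $w\mapsto\langle v,w\rangle$ is $-(s-1)\langle v,w\rangle$. By the divergence theorem,
$$(s-1)\int_{\mathcal C}\langle v,w\rangle\,dw=\sum_i\int_{\mathcal C_i}\frac{\langle v,Z_i\rangle}{\|Z_i\|_2}\,dw.\tag{17}$$

We also use the identity of measures
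$$\int_{\mathbb R^s}\frac{\varphi_s(z)}{\|z\|_2}\int_{\mathbb S\cap z^\perp}f(w,z)\,dw\,dz=\frac1{\sqrt{2\pi}}\int_{\mathbb S}\int_{w^\perp}f(w,z)\varphi_{s-1}(z)\,dz\,dw.$$
It holds because, for continuous compactly supported $f$, both sides are the limit as $t\to0$ of $\frac1{2t}\iint f(w,z)\varphi_s(z)1\{|\langle w,z\rangle|\le t\}\,dz\,dw$.

Integrate (17) over the conditional law of $v$, and then against $2^n\prod_i\varphi_s(Z_i)$. After dividing by the area of $\mathbb S$, we get
$$(s-1)E\cos\theta=\sqrt{2/\pi}\,\sum_{i=1}^nE_i\langle v,Z_i\rangle.\tag{18}$$
Under $E_i$, the record $Z_i$ is a standard Gaussian on the hyperplane $(w^*)^\perp$, and the other records follow the model.

Fix $i$. Let $v'$ be the output when $Z_i$ is replaced by a fresh record from the model, and put $Y=\langle v,Z_i\rangle$ and $Y'=\langle v',Z_i\rangle$. The pair $(w^*,v')$ has the law of a genuine run. Given this pair, $Y'$ is a centered Gaussian whose standard deviation is at most the angle error of that run. Thus
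$$E_iY'_+=E_iY'_-\le E\theta/\sqrt{2\pi}.$$

Apply privacy, conditionally on $w^*$ and all records, to the events $\{\pm Y>t\}$ and $\{\pm Y'>t\}$ for $0\le t\le u$. For $t>u$, use $|Y|,|Y'|\le\|Z_i\|_2$ and $E_i(\|Z_i\|_2-u)_+\le s/(4u)$. Integrating over $t$ gives
$$E_iY\le(e^\epsilon-e^{-\epsilon})\frac{E\theta}{\sqrt{2\pi}}+2\delta u+\frac s{2u}.$$
Taking the infimum over $u$ yields $E_iY\le\epsilon E\theta+2\sqrt{\delta s}$.

If $E\theta\le1/2$, the left side of (18) is at least $s/4$. Since $2n\sqrt{\delta s}\le s/8$, it follows that $E\theta\ge s/(8n\epsilon)$.

*The term $s\log(p/s)/n$.* Form $s-1$ disjoint blocks of $q=\lfloor p/s\rfloor\ge64$ coordinates, avoiding the first coordinate. A greedy choice gives at least $(q/4)^{(s-1)/2}\ge4$ ways to pick one coordinate per block, any two of which differ in at least half the blocks. Their normalized indicator vectors form a set $\mathcal U$ of unit vectors with pairwise distances at least 1, and $\log|\mathcal U|\ge cs\log(p/s)$.

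For $0<r\le1$, the $s$-sparse vectors $e_1+ru$, $u\in\mathcal U$, have pairwise angles at least $cr$. An estimate with angle error below half this value identifies $u$.

Draw $u$ uniformly and take $w^*=e_1+ru$. Let $\rho(x)=P(y\ne\operatorname{sgn}x_1\mid x)$. Then $E[\rho(x)\mid x_1]\le e^{-x_1^2/(2r^2)}$. So the entropy of $y$ given $x$ is at most
$$2E\sqrt{\rho(x)}\le2Ee^{-x_1^2/(4r^2)}\le3r.$$
The mutual information between $u$ and the data is therefore at most $3nr$. Take $r=\min\{1,\log|\mathcal U|/(12n)\}$. By Fano's inequality, $u$ is misidentified with probability at least $1/4$, and so $E\theta\ge cr$.

*Pure privacy.* Take $r=\min\{1,\log|\mathcal U|/(12n\epsilon)\}$. Suppose that every $u$ is identified with probability at least $3/4$. With probability at least $3/4$, the labels given by $e_1+ru$ and by $e_1$ differ in at most $4nr$ records. Hence, on data labeled by $e_1$, each $u$ is reported with probability at least $e^{-4nr\epsilon}/2$. Summing over $u$ gives $|\mathcal U|\le2|\mathcal U|^{1/3}$, which is false. So $E\theta\ge cr$ for some $u$. ∎

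**Remark 5.** Taking $\beta=\alpha$ turns Theorems 5 and 8 into bounds on the expected error. The distribution in Theorem 9 is covered by both. For fixed $\sigma$, $\kappa$ and $b$, and inverse-polynomial $\delta\le1/(256n^2)$, the sample size (1) is therefore optimal up to logarithmic factors.

## 5. Conclusions

Separating a data-free sparsifying step from a private data step leads to efficient sparse classifiers with error about $s\log p/(n\epsilon)$ under approximate differential privacy. The rate holds for all Gaussian-perturbed bounded distributions with exact labels. For log-concave features it holds under Massart noise, and up to an added $O(\mathrm{opt})$ under arbitrary labels. No private algorithm improves on it by more than logarithmic factors.

Two questions remain open here. We have not shown that the factors $1/\gamma^2$ and $1/\kappa$ are necessary for efficient algorithms. Under pure privacy, our sample size exceeds the lower bound by a factor of about $\sqrt s$, and we do not claim that this exponent is the best possible. Related computational questions for pure privacy are studied in [22, 23].
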